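# ONE SMOOTH LOSS: A SHORT PROOF THAT THE HORIZON OF LINEARISATION CANNOT BE READ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network's initial Jacobian, residual and step size determine a forecast of its loss curve. Theorem 1 of *The Rate Measure* says that they do not determine how long the forecast lasts. We give a short, self-contained proof of all three parts of that theorem. After a change of variables, each network in its witness family runs gradient descent on a loss that is uniformly smooth near the start. The descent lemma confines the weights. The same smoothness keeps the gradient away from zero, which makes a perturbation theory for rates unnecessary. The shorter proof also gives more. Over $K$ steps, the travel constant falls from order $K$ to $\sqrt K$ and the required rescaling from order $K^2$ to $\sqrt K$. The lazy limit needs two derivatives instead of three.

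## 1 INTRODUCTION

Networks with the same linearisation can follow it for different lengths of time. Anonymous (2027), hereafter *the source*, proves this for the lazy rescalings of one network. Its proof bounds the weights and the residual by a joint bootstrap. It then converts operator motion into rate error through a chain of spectral perturbation results. We replace both stages with a single bound on the Hessian of the loss.

**Setting and terms.** The model $f:\mathbb R^d\to\mathbb R^m$ has Jacobian $J$ and is $C^2$ near $w_0$. It is trained from $w_0$ by gradient descent on $\|f-Y\|^2/2n$ with step $\eta$. Matrix norms are operator norms. Put

$$G(w)=J(w)J(w)^\top/n,\qquad J_0=J(w_0),\qquad G_0=G(w_0),\qquad r_0=f(w_0)-Y.$$

The extreme eigenvalues of $G_0$ are $\lambda_{\min}\ge0$ and $\lambda_{\max}$. As in the source, $c=\eta\lambda_{\max}<1$. We take $J_0^\top r_0\neq0$, since otherwise nothing moves and there is no rate to compare.

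The *read* is the triple $(J_0,r_0,\eta)$, and a function of it is *read-computable*. The linearised run has residual and displacement

$$p_s=(I-\eta G_0)^sr_0\ne0,\qquad u_s=-\frac\eta nJ_0^\top\sum_{j<s}p_j.$$

For a run with residuals $r_s$, the two rates and the *rate error* are

$$R_{\rm true}(s)=\log\frac{\|r_s\|^2}{\|r_{s+1}\|^2},\qquad R_{\rm pred}(s)=\log\frac{\|p_s\|^2}{\|p_{s+1}\|^2},\qquad E(s)=\Big|\log_{10}\frac{R_{\rm true}(s)}{R_{\rm pred}(s)}\Big|.$$

We set $E(s)=\infty$ unless $0<R_{\rm true}(s)<\infty$. The forecast *expires* at tolerance $X>0$ at the first step from which $E$ stays above $X$. The *depth* of step $s$ is $D(s)=\log(\|p_0\|^2/\|p_s\|^2)$. It increases strictly to a limit $D(\infty)\le\infty$.

**Contributions.** **A short proof** (§3, App. B). It uses one lemma, proved from Taylor's theorem and Cauchy–Schwarz. It invokes no result of the source or of the lazy-training literature.

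**Stronger conclusions** (§2, App. A). The travel constant and the threshold on the rescaling both grow as $\sqrt K$. The rate bound holds for the actual loss from that threshold on. The lazy limit holds for $C^2$ models.

**Related work.** The source has the only earlier proof of the theorem that we know. We keep its change of variables (its Proposition 13) and its extremal matrices for part (i). We also keep its indistinguishability argument, which it credits to Nemirovsky & Yudin (1983). The rescaling, and the comparison of residuals under gradient flow, are due to Chizat et al. (2019). Liu et al. (2020) note that rescaling a model amounts to rescaling its targets.

The closest argument to ours is the preliminary estimate of Boix-Adserà & Littwin (2023). They bound the travel of gradient flow by $O(\sqrt T/\alpha)$, a bound they trace to Chizat et al., and insert it into the residual comparison. Our travel and residual bounds are discrete versions of those steps. Averaged Jacobians appear in Oymak & Soltanolkotabi (2019) and in the source, and Hu et al. (2020) compare nonlinear and linear runs in discrete time. The descent lemma is classical (Nesterov, 2004). Our lower bound on the gradient is the estimate by which Lee et al. (2016) show that a gradient step is injective. What we add is the observation that these last two facts also control the *ratio* of the rates, and so deliver the whole theorem.

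## 2 ONE READ IS SHARED BY RUNS THAT LAST ARBITRARILY LONG

The witness family is

$$f^{(\alpha)}(v)=f(w_0)+\alpha\big[f\big(w_0+(v-w_0)/\alpha\big)-f(w_0)\big],\qquad\alpha>0.\tag{1}$$

Each member is trained from $v_0=w_0$ with the same targets and step. Write $v_s$ for its iterates and $r_s=f^{(\alpha)}(v_s)-Y$ for its residuals. Put $w_s=w_0+(v_s-w_0)/\alpha$. By the chain rule its Jacobian at $v_s$ is $J(w_s)$, so its operator is $G_s=G(w_s)$. In particular, all members have the read $(J_0,r_0,\eta)$.

**Theorem 1** (The read does not determine expiry; stated in full in App. A, proved in App. B)**.** *Stability bounds the relative motion of $G_s$ by $1/c$. Over $K$ steps, every member with $\alpha\ge\alpha_0(K)=O(\sqrt K)$ is stable, and its operator motion and rate error are $O(1/\alpha)$. Hence, if the forecast for $f$ expires, the read cannot predict the expiry step over the family, rank it or bound it from above. As $\alpha\to\infty$, evaluating the operator at the linearised iterate recovers the motion to leading order.*

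## 3 EVERY MEMBER DESCENDS A SMOOTH LOSS

Multiply $f$ and $Y$ by $\sqrt{\eta/n}$ and set $\eta=n=1$. This preserves the iterates, the rates and all relative motions, and makes $\|J_0\|^2=\lambda_{\max}=c$. In these units, with $g_s=J(w_s)^\top r_s$,

$$w_{s+1}=w_s-g_s/\alpha,\qquad r_s=r_0+\alpha\big(f(w_s)-f(w_0)\big).\tag{2}$$

So $(w_s)$ is gradient descent with unit step on

$$\ell_z(w)=\tfrac12\|f(w)-f(w_0)+z\|^2,\qquad z=r_0/\alpha.\tag{3}$$

Indeed $\ell_z(w_s)=\|r_s\|^2/2\alpha^2$ and $\nabla\ell_z(w_s)=g_s/\alpha$. The scale enters only through the small vector $z$. At $(w,z)=(w_0,0)$ the Hessian has norm $c<1$, so one ball serves all large $\alpha$.

**Lemma 2** (The run descends and does not stall, proved in App. B)**.** *Let $\eta=n=1$ and $q=(1+c)/2$. Every sufficiently small $\rho_*>0$ has the following property. For all $K\ge0$ and $\alpha\ge\|r_0\|\sqrt{K+1}/\rho_*$,*

$$\|w_s-w_0\|\le\sqrt s\,\|r_0\|/\alpha,\qquad\|G_s\|\le q\qquad(s\le K+1),\tag{4}$$

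$$\|r_{s+1}\|^2\le\|r_s\|^2-\|g_s\|^2,\qquad\|g_{s+1}\|\ge(1-q)\|g_s\|\qquad(s\le K).\tag{5}$$

By (4) the Jacobian barely moves, so $r_s$ stays close to $p_s$. By (5) the loss and its rate stay above a positive read-computable floor. The logarithm is Lipschitz above that floor, so close residuals give a small rate error. Table 1 lists what this replaces.

Table 1: The two proofs. Result numbers in the middle column are the source's.

| task | source | here |
|---|---|---|
| confine the run | joint bootstrap on weights and residual | sum the descent inequality |
| bound the rate error | Props. 25–27, Thm. 7, Cor. 28 | Lipschitz bound for $\log$ |
| take the lazy limit | Lemma 33, Thm. 34(ii), $f\in C^3$ | differentiate $G$ once, $f\in C^2$ |
| travel constant $C_K$ | $O(K)$ | $O(\sqrt K)$ |
| threshold $\alpha_0(K)$ | $O(K^2)$ | $O(\sqrt K)$ |

## 4 CONCLUSION

The limit on predicting expiry follows from the smoothness of one loss near one point. The source's spectral estimates describe which directions of motion change the rate, and they keep that separate interest. Theorem 1 does not need them. App. C records what the constants depend on and how the source's hypotheses enter.

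## A THE THEOREM IN FULL

The relative motions of the operator and of the Jacobian are

$$\theta_s=\frac{\|G_s-G_0\|}{\lambda_{\max}},\qquad\theta_s^p=\frac{\|(G_s-G_0)p_s\|}{\lambda_{\max}\|p_s\|},\qquad\theta_s^J=\frac{\|J(w_s)-J_0\|}{\|J_0\|}.$$

The *probe* $\hat\theta_s^p$ is $\theta_s^p$ with $G_s$ replaced by $G(w_0+u_s/\alpha)$, the member's operator at the linearised iterate $w_0+u_s$. A symmetric matrix $H$ is *stable* if $H\succeq0$ and $\eta\|H\|<1$. Stability of the $G_s$ is the source's hypothesis (H2′).

The source states its theorem in the setting of its Theorem 7, where the residual obeys

$$r_{s+1}=(I-\eta G_s)r_s.\tag{M}$$

We use (M) only in the last sentence of (b).

**Theorem 1** (The read does not determine expiry, full statement)**.**

*(i)* The ceiling. *If $G_s$ is stable, then $\theta_s^p\le\theta_s<1/c$. The supremum of $\theta_s$ over stable matrices is $\max\{1,\ 1/c-\lambda_{\min}/\lambda_{\max}\}$, which equals $1/c$ when $G_0$ is singular.*

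*(ii)* The impossibility. *Suppose $\|J(w)-J_0\|\le L\|w-w_0\|$ on $B(w_0,\rho)$. There is $\rho_*>0$, independent of $K$ and $\alpha$, for which the following holds. Put*

$$C_K=\|r_0\|\sqrt{\frac{\eta(K+1)}n},\qquad\beta=\frac{LC_K}{\alpha\|J_0\|},\qquad\mu=\Big(\frac{1-c}2\Big)^{2K+2}\,\frac{\eta\,r_0^\top G_0r_0}{\|r_0\|^2}.$$

*For every $\alpha\ge\alpha_0(K):=C_K/\rho_*$ and every $s\le K$, the operator $G_s$ is stable and*

$$\|w_s-w_0\|\le\frac{C_K}\alpha,\qquad\theta_s^J\le\beta,\qquad\theta_s^p\le\theta_s\le3\beta,\qquad E(s)\le\frac{12c(K+1)\beta}{\mu^2}=:\frac{C'}\alpha.\tag{6}$$

*The constant $C'$ depends only on the read, $K$ and $L$. Three consequences follow.*

- *(a) If $Q_s$ is read-computable and $Q_s\le\theta_s^p$ for all $\alpha$, then $Q_s\le0$.*
- *(b) Suppose some member has $\theta_s^p>0$ at some step $s$. Then no read-computable $Q_s$ and constants $c_1,c_2>0$ satisfy $c_1Q_s\le\theta_s^p\le c_2Q_s$ for all $\alpha$. The supposition holds whenever the run at $\alpha=1$ obeys* (M) *and expires.*
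- *(c) Given a tolerance $X$ and any step, or any depth $D_\star<D(\infty)$, some member has not expired by then. So the read gives no finite upper bound on the expiry step, and none below $D(\infty)$ on its depth. If the run at $\alpha=1$ expires, no read-computable quantity predicts or orders expiry over the family.*

*(iii)* The lazy limit. *Write $B[u]=D^2f(w_0)[u,\cdot\,]$. For each fixed $s$, as $\alpha\to\infty$, both $\alpha\theta_s^p$ and $\alpha\hat\theta_s^p$ tend to*

$$\gamma_s=\frac{\big\|\frac1n\big(B[u_s]J_0^\top+J_0B[u_s]^\top\big)p_s\big\|}{\lambda_{\max}\|p_s\|}.$$

*If $\gamma_s>0$, then $\theta_s^p/\hat\theta_s^p\to1$. In that case any $Q$ with $\alpha Q(\alpha)\to\gamma_s$ is asymptotically of degree $-1$ in $\alpha$ and is not read-computable. Every read-computable ceiling then exceeds $\theta_s^p$ by a factor tending to infinity.*

## B THE LEMMA AND THE THEOREM, PROVED

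We work in the units $\eta=n=1$ of §3. The change of units multiplies $L$ by $\sqrt{\eta/n}$ and preserves $C_K$, $\beta$, $\mu$ and $\gamma_s$.

*Proof of Lemma 2.* The Hessian of (3) is

$$\nabla^2\ell_z(w)=J(w)^\top J(w)+\sum_i\big(f_i(w)-f_i(w_0)+z_i\big)\nabla^2f_i(w).$$

It is continuous near $(w_0,0)$ and has norm $c<q$ at that point. Also $\|G_0\|=c$. For small $\rho_*$, therefore, $\|\nabla^2\ell_z\|\le q$ and $\|G\|\le q$ on the closed ball $\mathcal B$ of radius $\rho_*$ about $w_0$, whenever $\|z\|\le\rho_*$. The hypothesis on $\alpha$ puts $z=r_0/\alpha$ in this range.

*One step.* Suppose $w_s,w_{s+1}\in\mathcal B$. On the segment joining them, Taylor's theorem and the mean value inequality give

$$\ell_z(w_{s+1})\le\ell_z(w_s)-(1-q/2)\|\nabla\ell_z(w_s)\|^2,\qquad\|\nabla\ell_z(w_{s+1})-\nabla\ell_z(w_s)\|\le q\|\nabla\ell_z(w_s)\|.$$

Multiply the first by $2\alpha^2$ and the second by $\alpha$. Since $q<1$, this gives (5) at step $s$.

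*The induction.* Suppose $w_0,\dots,w_s\in\mathcal B$ with $s\le K$. Sum the first inequality of (5) over the steps before $s$. Since $\|G_s\|\le1$ we also have $\|g_s\|\le\|r_s\|$, so

$$\sum_{j\le s}\|g_j\|^2\le\|r_0\|^2-\|r_s\|^2+\|g_s\|^2\le\|r_0\|^2.$$

By (2) and Cauchy–Schwarz, $\|w_{s+1}-w_0\|\le\sqrt{s+1}\,\|r_0\|/\alpha\le\rho_*$. Thus $w_{s+1}\in\mathcal B$, and (4) and (5) follow. □

*Proof of Theorem 1.* (i) Clearly $\theta_s^p\le\theta_s$. From $0\preceq G_s\prec I$ and $\lambda_{\min}I\preceq G_0\preceq cI$, the eigenvalues of $G_s-G_0$ lie in $[-c,\,1-\lambda_{\min})$. Dividing by $c<1$ gives both upper bounds. For sharpness, change one eigenvalue of $G_0$. Lowering the largest to $0$ gives $\theta_s=1$. Raising the smallest towards $1$ gives $\theta_s\to(1-\lambda_{\min})/c$.

(ii) Take $\rho_*$ from Lemma 2 with $\rho_*<\rho$ and $L\rho_*\le\|J_0\|$. Then $\alpha\ge\alpha_0(K)$ implies $\beta\le1$.

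*Motion.* Stability and the travel bound are (4). On the ball of radius $C_K/\alpha$ about $w_0$, which contains $w_0,\dots,w_{K+1}$, we have $\|J-J_0\|\le\beta\|J_0\|$. Hence $\theta_s^J\le\beta$. Any two matrices $A_1,A_2$ within $\beta\|J_0\|$ of $J_0$ satisfy

$$\|A_1A_2^\top-G_0\|\le(2\beta+\beta^2)c\le3c\beta.\tag{7}$$

Taking $A_1=A_2=J(w_s)$ gives $\theta_s\le3\beta$.

*Residual.* Let $\bar J_s$ be the average of $J$ over the segment $[w_s,w_{s+1}]$. By (2), $r_{s+1}=r_s-\bar J_sJ(w_s)^\top r_s$, so

$$r_{s+1}-p_{s+1}=(I-G_0)(r_s-p_s)-\big(\bar J_sJ(w_s)^\top-G_0\big)r_s.$$

Here $\|I-G_0\|\le1$, and $\|r_s\|\le\|r_0\|$ by (5). Applying (7) and summing,

$$\|r_s-p_s\|\le3c\beta s\,\|r_0\|\qquad(s\le K+1).\tag{8}$$

*Rate.* Let $x_s=\|r_s\|^2/\|r_0\|^2$ and $\hat x_s=\|p_s\|^2/\|r_0\|^2$. For $s\le K+1$, the second inequality of (5) gives $\|g_s\|^2\ge(1-q)^{2s}\|g_0\|^2\ge\mu\|r_0\|^2$. Since $\|g_s\|\le\|r_s\|\le\|r_0\|$, we get $x_s\in[\mu,1]$. For $s\le K$, the first inequality of (5) then gives

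$$R_{\rm true}(s)=\log x_s-\log x_{s+1}\ge x_s-x_{s+1}\ge\mu.$$

The linearisation of $f$ has the same read and is unchanged by (1). Applied to it, the same argument gives $\hat x_s\in[\mu,1]$ and $R_{\rm pred}(s)\ge\mu$. The logarithm is $1/\mu$-Lipschitz on $[\mu,\infty)$. Using this twice, and then (8),

$$E(s)\le\frac{|R_{\rm true}(s)-R_{\rm pred}(s)|}\mu\le\frac2{\mu^2}\max_{j\le K+1}|x_j-\hat x_j|\le\frac4{\mu^2}\max_{j\le K+1}\frac{\|r_j-p_j\|}{\|r_0\|}\le\frac{12c(K+1)\beta}{\mu^2}.$$

This proves (6).

*Consequences.* A read-computable quantity is constant in $\alpha$, whereas $\theta_s^p\to0$ by (6). This gives (a).

In (b), the lower bound forces $Q_s\le0$ by (a), and the upper bound then forces $\theta_s^p=0$ for every member. For the last sentence of (b), suppose $\theta_s^p=0$ at every step of the run at $\alpha=1$. Then $G_sp_s=G_0p_s$, so (M) gives $r_s=p_s$ for all $s$, and that run does not expire.

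For (c), take $K$ beyond the given step, or with $D(K)>D_\star$. Any $\alpha>\max\{\alpha_0(K),C'/X\}$ has $E(s)<X$ for all $s\le K$, so it has not expired by step $K$. If the run at $\alpha=1$ expires, take $K$ beyond its expiry. The two members then differ in expiry, while every read-computable quantity gives them the same value.

(iii) A $C^2$ model satisfies the hypothesis of (ii) for some $L$ and $\rho$. By (4) and (8), $w_j\to w_0$ and $r_j\to p_j$ for each fixed $j$. Hence

$$\alpha(w_s-w_0)=-\sum_{j<s}J(w_j)^\top r_j\longrightarrow u_s.$$

Since $G$ is differentiable at $w_0$, both $\alpha\big(G(w_s)-G_0\big)$ and $\alpha\big(G(w_0+u_s/\alpha)-G_0\big)$ tend to

$$DG(w_0)[u_s]=B[u_s]J_0^\top+J_0B[u_s]^\top.$$

Apply these matrices to $p_s$, take norms and divide by $\lambda_{\max}\|p_s\|$ to obtain the two limits. If $\gamma_s>0$, then $\theta_s^p$, $\hat\theta_s^p$ and $Q$ are all asymptotic to $\gamma_s/\alpha$. The remaining claims follow because read-computable quantities are constant in $\alpha$. □

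## C THE SCOPE OF THE CONSTANTS AND HYPOTHESES

Nothing in this appendix is used in the proof.

**The threshold.** The source's statement asks for $C_K$ linear in $K$ and $\alpha_0$ polynomial in $K$, both free of $\alpha$. Theorem 1 meets both requirements. The statement puts no growth condition on $C'$, and ours is exponential in $K$.

The threshold in the source's proof is explicit in the read, $L$ and $\rho$. Ours depends, through $\rho_*$, on the size of $D^2f$ near $w_0$. Some further dependence of this kind is necessary if a polynomial threshold is to cover the rate bound.

**Proposition 3** (A threshold using only the read, $L$ and $\rho$ must be exponential)**.** *There is a read such that, for every $K\ge2$, some smooth model with that read satisfies $\|J(w)-J_0\|\le\|w-w_0\|$ everywhere and has $E(K)=\infty$ at $\alpha=(4/3)^K$.*

*Proof.* Take $\eta=n=1$, $w_0=0$, $Y=(1,-1)$ and $f(w)=(w/2,h(w))$ on $\mathbb R$. Put $\nu=3/4$ and $\alpha=\nu^{-K}$. For $h=0$ the run has $r_s=(-\nu^s,1)$ and increasing iterates $w_s=2(1-\nu^s)/\alpha$, with $w_1=\nu^K/2$.

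Now choose a smooth $h$ supported in $(w_{K-1},\infty)$ with $h(w_K)=0$ and $h'(w_K)=\max|h'|=\nu^K/2$. On its support $|h'(w)|\le w_1\le w$, which gives the Jacobian bound. The read and the iterates up to $w_K$ are unchanged. But $g_K=-\nu^K/2+h'(w_K)=0$, so $R_{\rm true}(K)=0$. □

The source's quadratic threshold thus covers its three motion bounds, while its rate bound can require a larger $\alpha$. The second inequality of (5) is what lets one threshold cover all four.

**The recursion (M).** A nonlinear run obeys (M) only approximately, so we proved (6) and (c) for the actual residual. The condition in (b), that some $\theta_s^p$ be positive, is necessary as well as sufficient, since otherwise $Q_s=0$ works.

One may instead take (M) as the definition of a surrogate residual along the actual weights. By (6) that surrogate is $p_s+O(1/\alpha)$ at each fixed step. Its rate error is therefore $O(1/\alpha)$ as $\alpha\to\infty$, and the arguments for (b) and (c) apply to it as well.

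**Window and depth.** Stability in (ii) is asserted over the $K$ steps considered, as in the source's proof. If $r_0$ lies in the range of $G_0$, then $D(\infty)=\infty$ and (c) covers every depth. Otherwise the forecast never reaches depth $D(\infty)$, and (c) covers every depth it does reach. The source's proof has the same range, since it begins by choosing $K$ with $D(K)>D_\star$.
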